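# Generic Nonexistence of Steady States for Discounted Convex Control Systems on Noncompact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discounted infinite horizon problem with a bounded, uniformly continuous convex cost $v:K\times K\to\mathbb R$, where $K$ is a closed bounded convex subset of a Banach space. Without discounting, a generic cost is known to have a turnpike, whatever the set $K$. We show that if $K$ is not norm compact, then a generic cost has no steady state, and no norm convergent optimal program, for any discount factor in $(0,1)$. This property characterizes noncompactness. For such $K$, a generic cost also has an open set of discount factors, accumulating at $1$, for which no optimal program has a norm convergent subsequence.

*Keywords:* Turnpike property, discounting, steady state, Banach space, generic convex function

*Mathematics Subject Classification:* 49J99, 47H10, 54E52, 91B62

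## 1. Introduction

Let $K$ be a nonempty closed bounded convex subset of a real Banach space $(X,\|\cdot\|)$. Following Zaslavski [13], we write $\mathfrak A$ for the complete metric space of bounded, uniformly continuous convex functions $v:K\times K\to\mathbb R$, with the distance $\rho(u,v)=\|u-v\|=\sup|u-v|$. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathfrak A$. Compactness and convergence refer to the norm unless we say otherwise.

A *program* is a sequence $\{x_t\}_{t\ge0}\subset K$. For $\beta\in(0,1)$ we study the problem

$$\sum_{t=0}^\infty\beta^t v(x_t,x_{t+1})\to\min,\qquad x_0=x. \tag{P}$$

Its infimum $V(x)=V_{v,\beta}(x)$ satisfies the Bellman equation $V(x)=\inf_{y\in K}[v(x,y)+\beta V(y)]$. We call a program *$(v,\beta,\delta)$-optimal* if

$$v(x_t,x_{t+1})+\beta V(x_{t+1})\le V(x_t)+\delta\quad\text{for all }t\ge 0 .$$

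For $\delta>0$ such programs start from every point. For $\delta=0$ they are exactly the optimal programs, and these start from every point when $K$ is weakly compact. A *steady state* is a point whose constant program is optimal.

In the undiscounted problem, genericity can replace compactness. By [13], a generic $v$ has a point $y_v\in K$, the turnpike, near which approximate solutions on long intervals spend all but a bounded amount of time. The set $K$ need not be compact in any topology. We ask whether genericity also provides a steady state once the future is discounted.

In finite dimensions discounted steady states are obtained from fixed point theorems (Sutherland [12], Khan and Mitra [7]). Under smoothness and curvature assumptions they attract optimal programs when $\beta$ is near $1$ (Scheinkman [11]). Without such assumptions optimal programs may be chaotic (Boldrin and Montrucchio [3], Mitra and Sorger [10]), but on a compact set a steady state is still present. For noncompact $K$, the stability theory in [14] keeps optimal programs near the undiscounted turnpike when $\beta$ is near $1$. This leaves open whether they converge.

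We prove that generically they do not, for any $\beta<1$. For $\bar\beta\in(0,1)$, let $\mathfrak G(\bar\beta)$ be the set of $v\in\mathfrak A$ with the following property:

*There is $\delta>0$ such that, for every $\beta\in(0,\bar\beta]$, every $(v,\beta,\delta)$-optimal program satisfies $\|x_{t+1}-x_t\|\ge\delta$ for all $t\geq 0$.*

**Theorem 1.1.** *If $K$ is not compact, then $\mathfrak G(\bar\beta)$ is open and dense in $\mathfrak A$ for every $\bar\beta\in(0,1)$.*

**Theorem 1.2.** *If $K$ is compact, then every $v\in\mathfrak A$ has a steady state for every $\beta\in(0,1)$. If $K$ is not compact, then a generic $v\in\mathfrak A$ has no steady state and no convergent optimal program for any $\beta\in(0,1)$.*

In particular, weak compactness does not help. On the unit ball of $\ell^2$ optimal programs always exist, and for a generic cost none of them converges. For suitable discount factors, cycles and compact attractors are excluded too.

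**Theorem 1.3.** *Suppose that $K$ is not compact. For a generic $v\in\mathfrak A$ there is an open set $B\subset(0,1)$ with $\sup B=1$ and the following property. For each $\beta\in B$ there is $\delta>0$ such that no $(v,\beta,\delta)$-optimal program has a convergent subsequence.*

We do not know whether one can take $B=(0,1)$.

**Remark 1.4.** This motion takes place close to the undiscounted turnpike. By [13, Theorem 1.3], for a generic $v$ and any $\epsilon>0$ there are $N$ and $\delta_0>0$ with the following property: if the undiscounted cost of $x_0,\dots,x_{2N}$ is within $\delta_0$ of the infimum for the same endpoints, then $\|x_N-y_v\|\le\epsilon$. Every segment of length $2N$ of an optimal program of (P) meets this condition once $4N\|v\|(1-\beta^{2N})\le\delta_0$. Thus, for $\beta$ near $1$, optimal programs stay within $\epsilon$ of $y_v$ from time $N$ on. If $K$ is not compact, their steps are nevertheless bounded away from zero.

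The topological source of these results is the theorem of Lin and Sternfeld [9]: a noncompact closed bounded convex set has a Lipschitz self-map without approximate fixed points. Combined with the methods of [3, 10] for realizing maps as optimal policies, it suggests isolated examples. Theorem 1.1 requires more. All approximate steady states of an arbitrary cost must be removed, for a whole interval of discount factors, by one small convex perturbation, in a space that may have no smooth or uniformly convex functions. We do this by perturbing the supporting prices. As $\beta$ varies, the first order condition at a given price describes a line, and Proposition 2.5 selects a point that avoids this line.

## 2. Preliminary results

Except in the first assertion of Theorem 1.2, we assume from now on that $K$ is not compact. After rescaling the norm, $\operatorname{diam}K\le1$.

We call a function of two variables *$L$-Lipschitz* if it is $L$-Lipschitz in each of them. For $v\in\mathfrak A$ the functions

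$$\inf_{x',y'\in K}\,[v(x',y')+L\|x-x'\|+L\|y-y'\|]$$

are convex and $L$-Lipschitz on $X\times X$, and they tend to $v$ uniformly on $K\times K$ as $L\to\infty$. So restrictions of convex Lipschitz functions on $X\times X$ are dense in $\mathfrak A$. If a bounded cost is $L$-Lipschitz, then so is its value function. Also,

$$\sup_K|V_{u,\beta'}-V_{v,\beta}|\le\frac{\rho(u,v)}{1-\beta'}+\|v\|\,\Big|\frac1{1-\beta'}-\frac1{1-\beta}\Big|. \tag{2.1}$$

**Proposition 2.1.** *After a translation of $K$, we have $0\in K$ and there are $e_n\in K$, $f_n\in X^*$ $(n\ge0)$ such that $f_n(e_n)=1$, $f_n(e_k)=0$ for $k\neq n$, and $C_0=\sup\|f_n\|<\infty$.*

**Proof.** We use the Kadec–Pełczyński criterion [1, Theorem 1.5.6]: a bounded set at positive distance from $0$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$.

Take a sequence $\{y_k\}\subset K$ whose mutual distances are bounded below. If it is relatively weakly compact, let $y\in K$ be a weak cluster point of it. Otherwise let $y=y_0$. After discarding at most one term, the criterion applies to $\{y_k-y\}$ and gives a basic sequence $\{e_n\}$. Its coordinate functionals are uniformly bounded, and we extend them to $X$ with the same norms. Finally, replace $K$ by $K-y$. □

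Note that $C_0\ge1$ and that $\|x\|\le1$ on $K$. Put

$$\Delta=\Big\{\sigma=(\sigma_n)_{n\ge0}:\ \sigma_n\ge0,\ \sum\sigma_n\le1\Big\}.$$

We write $|\cdot|$ for the $\ell^2$ norm. The set $\Delta$ is closed in $\ell^2$ and weak\* compact in $\ell^\infty$, and on it $\|\sigma-\sigma'\|_\infty^2\le|\sigma-\sigma'|^2\le2\|\sigma-\sigma'\|_\infty$. For $\sigma\in\ell^1$, $x\in X$ and $p\in X^*$, set

$$E\sigma=\sum\sigma_ne_n,\qquad F\sigma=\sum\sigma_nf_n,\qquad \Phi x=(f_n(x))_n,\qquad E^*p=(p(e_n))_n .$$

Then $E\Delta\subset K$ and $\Phi E\sigma=E^*F\sigma=\sigma$.

The next map pushes points along a ray, as in Klee [8], Benyamini and Sternfeld [2], and Lin and Sternfeld [9]. We give the construction because we need more than the absence of approximate fixed points.

**Proposition 2.2.** *There is a Lipschitz map $T:(\Delta,\|\cdot\|_\infty)\to(\Delta,\|\cdot\|_1)$ such that no sequence $\{\sigma^t\}\subset\Delta$ with $\|\sigma^{t+1}-T\sigma^t\|_\infty\le1/20$ for all $t$ has a subsequence converging in $\ell^\infty$. In particular, $\|T\sigma-\sigma\|_\infty>1/20$ on $\Delta$.*

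**Proof.** For an integer $n\ge0$ let $\gamma(n)$ be the $n$-th unit vector. Extend $\gamma$ affinely to each $[n,n+1]$, and put $\gamma(s)=\gamma(0)$ for $s<0$.

Let $\omega(\sigma)=\max_n(\sigma_n+\sigma_{n+1})$. When $\omega(\sigma)\ge3/4$, define

$$b(\sigma)=\frac{\sum_n n(\sigma_n-1/4)_+}{\sum_n(\sigma_n-1/4)_+}.$$

The denominator is at least $1/4$, and the coordinates exceeding $1/4$ occupy at most two consecutive places. Two such points at $\ell^\infty$ distance less than $1/8$ have a common place $n$ of this kind. For both of them $b-n$ is then given by the same formula in the coordinates $n-1,n,n+1$. So $b$ satisfies a Lipschitz estimate with an absolute constant on such pairs.

Choose Lipschitz functions $\chi_1:\mathbb R\to[0,1]$ and $\chi_2:\mathbb R\to[-2,2]$ such that

- $\chi_1=0$ on $(-\infty,0.8]$ and $\chi_1=1$ on $[0.85,\infty)$;
- $\chi_2=-2$ on $(-\infty,0.85]$ and $\chi_2=2$ on $[0.9,\infty)$.

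Put $T\sigma=\gamma(0)$ if $\omega(\sigma)<3/4$. Otherwise put

$$T\sigma=\big(1-\chi_1(\omega(\sigma))\big)\gamma(0)+\chi_1(\omega(\sigma))\,\gamma\big(b(\sigma)+\chi_2(\omega(\sigma))\big).$$

For two points at distance less than $1/40$, either $\omega\le0.8$ at both or $\omega\ge3/4$ at both. Hence $T$ is Lipschitz on such pairs. Being bounded, it is Lipschitz on $\Delta$.

Let $\{\sigma^t\}$ be as in the statement. Suppose that $T\sigma^t\notin\gamma(\mathbb R)$ for all $t$. Then $0.8<\omega(\sigma^t)<0.85$ and $b(\sigma^t)>2$, and $T\sigma^t$ vanishes at all places $n>b(\sigma^t)-1$. It follows that $b(\sigma^{t+1})\le b(\sigma^t)-1$ for all $t$, which is impossible.

So $T\sigma^t=\gamma(s)$ for some $t$ and some $s\ge0$. Then $\omega(\sigma^{t+1})\ge0.9$ and $b(\sigma^{t+1})\ge s-1$. Therefore $T\sigma^{t+1}=\gamma(s')$ with $s'\ge s+1$. By induction, all later terms have a coordinate at least $9/20$, at a place that tends to infinity. No subsequence can converge, since its limit would lie in $c_0$.

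The last assertion follows by considering constant sequences. □

For a convex function $f$ put

$$J_f(a,a')=\tfrac12f(a)+\tfrac12f(a')-f\big(\tfrac12(a+a')\big).$$

For $\xi\in\ell^\infty$ and $\sigma\in\Delta$ put

$$\psi(\xi,\sigma)=\langle\xi,\sigma\rangle-\tfrac12|\sigma|^2,\qquad \phi(\xi)=\sup_{\sigma\in\Delta}\psi(\xi,\sigma),\qquad d(\xi)=\inf_{\sigma\in\Delta}\|\xi-\sigma\|_\infty .$$

Both $\phi$ and $d$ are nonnegative, convex, $1$-Lipschitz and weak\* lower semicontinuous.

**Proposition 2.3.** *There is a map $R:\ell^\infty\to\Delta$ such that*

$$|R\xi-R\xi'|^2\le16J_\phi(\xi,\xi')\le8\|\xi-\xi'\|_\infty,\qquad \|\xi-R\xi\|_\infty\le d(\xi)+\sqrt{8d(\xi)}. \tag{2.2}$$

**Proof.** Write $D(\xi,\sigma)=\phi(\xi)-\psi(\xi,\sigma)\geq 0$. Evaluating $\psi(\xi,\cdot)$ at a midpoint gives

$$|\sigma-\sigma'|^2\le4D(\xi,\sigma)+4D(\xi,\sigma').$$

So all maximizing sequences of $\psi(\xi,\cdot)$ converge in $\ell^2$ to one point $R\xi\in\Delta$, and $|\sigma-R\xi|^2\le4D(\xi,\sigma)$ for all $\sigma\in\Delta$.

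If $\sigma$ runs through a maximizing sequence for $(\xi+\xi')/2$, then $D(\xi,\sigma)+D(\xi',\sigma)\to2J_\phi(\xi,\xi')$. This gives the first inequality. The second holds because $\phi$ is $1$-Lipschitz. For the third, note that $D(\sigma,\sigma)=0$, so that $D(\xi,\sigma)\le2\|\xi-\sigma\|_\infty$. □

Given $N$, we split the indices into $N$ infinite classes and enumerate each class by $0,1,2,\dots$. A sequence $\xi$ is then identified with its blocks $\xi[1],\dots,\xi[N]$.

**Proposition 2.4.** *There are $c_1>0$ and a map $S:\Delta\times\Delta\to\Delta$, uniformly continuous from the $\ell^\infty$ norm to the $\ell^1$ norm, such that*

$$\|S(\sigma,\sigma')-(1-t)\sigma-t\sigma'\|_\infty\ge c_1\qquad(\sigma,\sigma'\in\Delta,\ 0\le t\le1).$$

**Proof.** The map $TR:\ell^\infty\to(\Delta,\|\cdot\|_1)$ is uniformly continuous. Moreover,

$$c_0:=\inf_{\xi\in\ell^\infty}\|TR\xi-\xi\|_\infty>0 .$$

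Indeed, if $\|TR\xi^k-\xi^k\|_\infty\to0$, then $d(\xi^k)\to0$. By (2.2), $\|TR\xi^k-R\xi^k\|_\infty\to0$, contrary to Proposition 2.2.

Choose $N$ with $\sum_{k=1}^N1/k>4/c_0$. Write $\sigma(t)=(1-t)\sigma+t\sigma'$, and define $S$ blockwise by

$$S(\sigma,\sigma')[i]=N^{-1}\,TR\big(N\,\sigma(i/N)[i]\big),\qquad i=1,\dots,N.$$

This map takes values in $\Delta$ and has the stated continuity. Its $i$-th block is at $\ell^\infty$ distance at least $c_0/N$ from $\sigma(i/N)[i]$.

Put $c_1=c_0/(2N)$, and suppose that $\|S(\sigma,\sigma')-\sigma(t)\|_\infty<c_1$. Then

$$|Nt-i|\;\|(\sigma'-\sigma)[i]\|_\infty>c_0/2,\qquad i=1,\dots,N.$$

The $k$-th smallest of the numbers $|Nt-i|$ is at most $k$. Hence

$$2\ge\|\sigma'-\sigma\|_1\ge\frac{c_0}2\sum_{k=1}^N\frac1k>2,$$

a contradiction. □

Property (b) below, the control of a map by the midpoint gap of a convex function, is taken from the theory of finitely dentable maps (see Grelier and Raja [6, Theorem 4.5]).

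**Proposition 2.5.** *There is an absolute constant $c_2\in(0,1)$ with the following property. Let $P$ be a convex weak\* compact subset of a dual Banach space, and let $\bar t>0$. Let $\xi(\pi,t)=\xi_0(\pi)+t\xi_1(\pi)$, where $\xi_0,\xi_1:P\to\ell^\infty$ are bounded, affine and weak\*-to-weak\* continuous. Then there are a map $H:P\to\Delta$ and a bounded, convex, weak\* lower semicontinuous function $\kappa:P\to[0,\infty)$ such that:*

(a) *$\|H(\pi)-\xi(\pi,t)\|_\infty\ge c_2$ for all $\pi\in P$ and $t\in[0,\bar t\,]$;*

(b) *for each $\epsilon>0$ there is $\delta>0$ such that $J_\kappa(\pi,\pi')\le\delta$ implies $\|H(\pi)-H(\pi')\|_1\le\epsilon$.*

**Proof.** Fix $c_2\in(0,1)$ with $3c_2+\sqrt{24c_2}\le c_1/4$. Choose $t_1<\dots<t_n$ in $[0,\bar t\,]$ so densely that, for every $\pi$ and $t$, the point $\xi(\pi,t)$ is within $c_2$ of one of the points $\xi^j=\xi(\pi,t_j)$. Define

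$$\nu_j=\min\{1,(3-d(\xi^j)/c_2)_+\},\qquad a_j^-=\nu_j\prod_{i<j}(1-\nu_i),\qquad a_j^+=\nu_j\prod_{i>j}(1-\nu_i).$$

Since $\sum_ja_j^\pm=1-\prod_j(1-\nu_j)\le1$, the points $\sigma^\pm=\sum_ja_j^\pm R\xi^j$ lie in $\Delta$. Set

$$H(\pi)=S(\sigma^-,\sigma^+),\qquad \kappa(\pi)=\sum_j\big[\phi(\xi^j)+d(\xi^j)^2\big].$$

The function $\kappa$ is nonnegative, bounded, convex and weak\* lower semicontinuous. The point $H(\pi)\in\ell^1$ is a uniformly continuous function of the finitely many quantities $R\xi^j$ and $d(\xi^j)$. So (b) follows from (2.2) and the inequality $J_{d^2}(\xi,\xi')\ge(d(\xi)-d(\xi'))^2/4$.

Suppose that (a) fails at $\pi$. Then $\|H(\pi)-\xi^k\|_\infty<2c_2$ for some $k$, and so $\nu_k=1$. Consequently $\sum_j a_j^\pm=1$, and the numbers $t^\pm=\sum_ja_j^\pm t_j$ satisfy $t^-\le t_k\le t^+$.

Whenever $\nu_j>0$, (2.2) gives $\|\xi^j-R\xi^j\|_\infty\le c_1/4$. Hence $\|\sigma^\pm-\xi(\pi,t^\pm)\|_\infty\le c_1/4$. It follows that $\xi^k$ is within $c_1/4$ of the segment $[\sigma^-,\sigma^+]$. So $H(\pi)$ is within $2c_2+c_1/4<c_1$ of that segment, contrary to Proposition 2.4. □

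## 3. Proof of Theorems 1.1 and 1.2

Fix $\bar\beta\in(0,1)$. The test pairs in the first lemma are those of the discounted golden rule [7].

**Lemma 3.1.** *Let $u\in\mathfrak A$ be Lipschitz and let $c>0$. Suppose that for all $x\in K$ and $\beta\in(0,\bar\beta]$ there is $z\in K$ with*

$$u(x+\beta(z-x),z)\le u(x,x)-c. \tag{3.1}$$

*Then $u\in\mathfrak G(\bar\beta)$.*

**Proof.** Let $L>0$ be a Lipschitz constant of $u$. Take an integer $n>4L/c$ and put $\delta=cn^{-n}/(2+4L)$. Suppose that $\beta\le\bar\beta$ and that a $(u,\beta,\delta)$-optimal program has $\|x_{t+1}-x_t\|<\delta$. With $x=x_t$ and $V=V_{u,\beta}$ we obtain

$$u(x,x)+\beta V(x)\le V(x)+cn^{-n}/2. \tag{3.2}$$

Take $z$ as in (3.1). Put $z_k=x+\beta^k(z-x)$ and $a_k=\beta^{-k}(V(z_k)-V(x))$, so that $|a_k|\le L$. Convexity and (3.1) give $u(z_{k+1},z_k)\le u(x,x)-\beta^kc$. Combining this with (3.2) and $V(z_{k+1})\le u(z_{k+1},z_k)+\beta V(z_k)$, we get

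$$\beta(a_k-a_{k+1})\ge c-\beta^{-k}cn^{-n}/2 .$$

The case $k=0$ shows that $\beta\ge c/(4L)>1/n$. Therefore $a_k-a_{k+1}\ge c/2$ for all $k<n$. Summing gives $2L\ge nc/2$, a contradiction. □

Let $v$ be convex and $L$-Lipschitz on $X\times X$, with $L\ge1$, and let $\theta\in(0,1)$. We shall construct a function $u$ satisfying the hypotheses of Lemma 3.1 with $\rho(u,v)\le(2L+2)\theta$. Put

$$\tau=\theta/C_0,\qquad \alpha=\big(\tau(1-\bar\beta)c_2/3\big)^2 .$$

Choose an integer $m\ge2L/\alpha$, and put $\beta_j=j/m$ and $\eta=\alpha\theta/(10m)$.

We first regularize $v$ so that the constraint $x\in K$ cannot hide a nonzero first order term. For $x,y\in X$ let

$$
\begin{aligned}
w(x,y)=\inf\Big\{\,&v\Big(x-\frac\theta m\sum_{j=1}^m\beta_jE\sigma^j,\ k\Big)+(L+1)\Big\|y-(1-\theta)k-\frac\theta m\sum_{j=1}^mE\sigma^j\Big\|\\
&+\frac{\theta\tau}{2m}\sum_{j=1}^m|\sigma^j|^2\ :\ k\in K,\ \sigma^1,\dots,\sigma^m\in\Delta\Big\}.
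\end{aligned}\tag{3.3}
$$

The function $w$ is finite and convex. It is $L$-Lipschitz in $x$ and $(L+1)$-Lipschitz in $y$. The point

$$z=(1-\theta)k+\frac\theta m\sum_{j=1}^m E\sigma^j \tag{3.4}$$

belongs to $K$ and satisfies $\|z-k\|\le\theta$. Hence $w\ge v-2L\theta$. For $y\in K$, the choice $k=y$, $\sigma^j=0$ gives $w(x,y)\le v(x,y)+(L+1)\theta$. Thus

$$|w-v|\le2L\theta\quad\text{on }K\times K. \tag{3.5}$$

Let $P$ be the set of pairs $\pi=(p,q)\in X^*\times X^*$ with $\|p\|\le L$ and $\|q\|\le L+1$. Let $w^*$ be the Fenchel conjugate of $w$, and put

$$\ell(\pi;x,y)=p(x)+q(y)-w^*(\pi)\in[-\infty,\infty).$$

This is concave and weak\* upper semicontinuous in $\pi$. Since all subgradients of $w$ lie in $P$, we have $w(x,y)=\max_{\pi\in P}\ell(\pi;x,y)$.

**Lemma 3.2.** *Let $x\in K$, $\beta\in(0,1)$, $\lambda\in\Delta$ and $\pi=(p,q)\in P$. Put $g=\beta p+q-\tau F\lambda$. Suppose that*

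$$\ell(\pi;x,x)\ge w(x,x)-\eta\qquad\text{and}\qquad g(y-x)\ge-\eta\ \text{ for all }y\in K .$$

*Then $\|E^*g\|_\infty\le2\sqrt\alpha$.*

**Proof.** The first hypothesis implies

$$p(x'-x)+q(y'-x)\le w(x',y')-w(x,x)+\eta\qquad(x',y'\in X). \tag{3.6}$$

Choose $k,\sigma^1,\dots,\sigma^m$ attaining the infimum (3.3) for $w(x,x)$ up to $\eta$, and define $z$ by (3.4). The same parameters give

$$w(x,z)\le w(x,x)+\eta-(L+1)\|x-z\|.$$

By (3.6), $q(z-x)\le2\eta-(L+1)\|x-z\|$. Since $\|\beta p-\tau F\lambda\|\le L+1$, it follows that $g(z-x)\le2\eta$.

Fix $j$ with $|\beta-\beta_j|\le1/m$. For $\sigma\in\Delta$ put $\zeta(\sigma)=\frac\theta mE(\sigma-\sigma^j)$. Then $\|\zeta(\sigma)\|\le\theta/m$ and $z+\zeta(\sigma)\in K$. The second hypothesis gives

$$g(\zeta(\sigma))=g(z+\zeta(\sigma)-x)-g(z-x)\ge-3\eta. \tag{3.7}$$

Now replace $\sigma^j$ by $\sigma$, and replace $(x,x)$ by $(x+\beta_j\zeta(\sigma),\,x+\zeta(\sigma))$. The first two terms in (3.3) do not change. So (3.6) yields

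$$(\beta_jp+q)(\zeta(\sigma))\le2\eta+\frac{\theta\tau}{2m}\big(|\sigma|^2-|\sigma^j|^2\big).$$

We have $(F\lambda)(\zeta(\sigma))=\frac\theta m\langle\lambda,\sigma-\sigma^j\rangle$. Completing the square, we obtain

$$g(\zeta(\sigma))\le2\eta+\frac{L\theta}{m^2}+\frac{\theta\tau}{2m}|\sigma-\lambda|^2 . \tag{3.8}$$

Subtract (3.7), written for $\sigma'\in\Delta$, from (3.8), and multiply by $m/\theta$. Since $5m\eta/\theta+L/m\le\alpha$ and $\tau\le1$,

$$g(E\sigma)-g(E\sigma')\le\alpha+\tfrac12|\sigma-\lambda|^2\qquad(\sigma,\sigma'\in\Delta).$$

Let $M_-$ and $M_+$ be the infimum and the supremum of $g\circ E$ on $\Delta$. Take $\sigma=\lambda+\sqrt\alpha(\sigma''-\lambda)$ with $\sigma''\in\Delta$, and use $g(E\lambda)\ge M_-$ and $|\sigma''-\lambda|^2\le2$. Optimizing over $\sigma'$ and $\sigma''$ gives $\sqrt\alpha\,(M_+-M_-)\le2\alpha$. The lemma follows because $\Delta$ contains $0$ and all the unit vectors. □

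Apply Proposition 2.5 to $P$, with

$$\xi(\pi,t)=\tau^{-1}E^*\big(q+t(p+q)\big),\qquad \bar t=\bar\beta/(1-\bar\beta).$$

After multiplying $\kappa$ by a positive constant, we may assume that $0\le\kappa\le\eta/2$. Put $h(\pi)=\tau FH(\pi)$, so that $\|h(\pi)\|\le\theta$. Define

$$u(x,y)=\sup_{\pi\in P}\big[\ell(\pi;x,y)-\kappa(\pi)-h(\pi)(y-x)\big]. \tag{3.9}$$

The function $u$ is convex and $(L+2)$-Lipschitz. By (3.5), $\rho(u,v)\le(2L+2)\theta$. The last term in (3.9) vanishes on the diagonal, so $u(x,x)\ge w(x,x)-\eta/2$.

**Lemma 3.3.** *The function $u$ satisfies the hypotheses of Lemma 3.1.*

**Proof.** By Proposition 2.5(b), there is $\delta\in(0,\eta/2)$ such that $J_\kappa(\pi,\pi')\le\delta$ implies $\|h(\pi)-h(\pi')\|\le\eta/4$. Let $x\in K$ and $\beta\in(0,\bar\beta]$. Put

$$A=\{\pi\in P:\ \ell(\pi;x,x)-\kappa(\pi)\ge u(x,x)-\delta\},\qquad g_\pi=\beta p+q-(1-\beta)h(\pi).$$

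The set $A$ is nonempty, convex and weak\* compact. If $\pi,\pi'\in A$, then testing (3.9) at their midpoint gives $J_\kappa(\pi,\pi')\le\delta$. Therefore

$$\|h(\pi)-h(\pi')\|\le\eta/4\qquad(\pi,\pi'\in A). \tag{3.10}$$

Every $\pi\in A$ satisfies $\ell(\pi;x,x)\ge w(x,x)-\eta$. On the other hand, with $t=\beta/(1-\beta)$, Proposition 2.5(a) gives

$$\|E^*g_\pi\|_\infty=\tau(1-\beta)\|\xi(\pi,t)-H(\pi)\|_\infty\ge3\sqrt\alpha .$$

So Lemma 3.2, applied with $\lambda=(1-\beta)H(\pi)$, shows that

$$\inf_{y\in K}g_\pi(y-x)<-\eta\qquad(\pi\in A). \tag{3.11}$$

We need a single $y$ that works for all $\pi\in A$. Fix $\pi_0\in A$ and put

$$G(\pi,y)=\big(\beta p+q-(1-\beta)h(\pi_0)\big)(y-x).$$

By (3.10) and (3.11), $\sup_A\inf_KG\le-3\eta/4$. The function $G$ is affine in each variable and weak\* continuous in $\pi$. Since $A$ is weak\* compact, the minimax theorem [5] gives $\inf_K\sup_AG=\sup_A\inf_KG$. Hence there is $y\in K$ with $G(\pi,y)\le-\eta/2$ on $A$. By (3.10),

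$$g_\pi(y-x)\le-\eta/4\qquad(\pi\in A).$$

Put $s=\delta/(4L+4)$ and $z=x+s(y-x)\in K$. Then

$$u(x+\beta(z-x),z)=\sup_{\pi\in P}\big[\ell(\pi;x,x)-\kappa(\pi)+s\,g_\pi(y-x)\big].$$

For $\pi\in A$ the bracket is at most $u(x,x)-s\eta/4$. For $\pi\notin A$ it is at most $u(x,x)-\delta/2$, because $\|g_\pi\|\le2L+2$. So (3.1) holds with $c=\min\{s\eta/4,\delta/2\}$, which does not depend on $x$ or $\beta$. □

**Proof of Theorem 1.1.** Density follows from Lemmas 3.1 and 3.3, since $\theta$ is arbitrary and the functions $v$ considered above are dense in $\mathfrak A$.

To prove openness, let $v\in\mathfrak G(\bar\beta)$ with constant $\delta$, and let $\rho(u,v)\le(1-\bar\beta)\delta/4$. By (2.1), for $\beta\le\bar\beta$ every $(u,\beta,\delta/2)$-optimal program is $(v,\beta,\delta)$-optimal. So $u\in\mathfrak G(\bar\beta)$. □

**Proof of Theorem 1.2.** Suppose that $K$ is compact. The function $V=V_{v,\beta}$ is continuous and convex. Hence the correspondence

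$$x\mapsto\operatorname*{argmin}_{y\in K}\,[v(x,y)+\beta V(y)]$$

has nonempty convex values and a closed graph. By the Kakutani–Fan theorem [4] it has a fixed point, and this point is a steady state.

Suppose that $K$ is not compact. For $v\in\bigcap_{k\ge2}\mathfrak G(1-1/k)$ and any $\beta\in(0,1)$, every optimal program satisfies $\inf_t\|x_{t+1}-x_t\|>0$. Such a program is neither constant nor convergent. □

## 4. Proof of Theorem 1.3

We first lower the Lipschitz constant of $T$ by spreading one application of it over several steps.

**Lemma 4.1.** *For each $\beta\in(0,1)$ there are $T_\beta:\Delta\to\Delta$ and $c>0$ such that*

$$\beta|T_\beta\sigma-T_\beta\sigma'|^2\le|\sigma-\sigma'|^2\qquad(\sigma,\sigma'\in\Delta), \tag{4.1}$$

*and no sequence in $\Delta$ with $|\sigma^{t+1}-T_\beta\sigma^t|\le c$ for all $t$ has a subsequence converging in $\ell^2$.*

**Proof.** Let $r=\beta^{-1/2}$. Choose $n\ge2$ such that $T$ is $r^n$-Lipschitz for the $\ell^2$ norm, and put $\lambda_i=r^{i-n}/n$ for $i=1,\dots,n$. Split sequences into $n$ blocks. Let $Q_i\sigma$ be the point of $\Delta$ nearest in $\ell^2$ to $\sigma[i]/\lambda_i$. Define, blockwise,

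$$T_\beta\sigma=(\lambda_1TQ_n\sigma,\ \lambda_2Q_1\sigma,\ \dots,\ \lambda_nQ_{n-1}\sigma).$$

This point lies in $\Delta$ because $\sum\lambda_i\le1$. Nearest point projections are nonexpansive, and $\lambda_{i+1}/\lambda_i=r=\lambda_1r^n/\lambda_n$. This proves (4.1).

Put $c=\lambda_1/(20n)$. For a sequence as in the statement,

$$|Q_1\sigma^{t+1}-TQ_n\sigma^t|\le\frac1{20n},\qquad |Q_{i+1}\sigma^{t+1}-Q_i\sigma^t|\le\frac1{20n}\quad(i<n).$$

Hence $|Q_n\sigma^{t+n}-TQ_n\sigma^t|\le1/20$. Apply Proposition 2.2 to $\{Q_n\sigma^t\}$ along each residue class of $t$ modulo $n$, and use the continuity of $Q_n$. □

We realize $T_\beta$ as an optimal policy by an envelope construction in the spirit of [10]. For $\xi,\xi'\in\ell^\infty$ put

$$M(\xi,\xi')=\sup_{\sigma\in\Delta}\big[\psi(\xi,\sigma)-\beta\psi(\xi',T_\beta\sigma)\big],\qquad M_0(\xi,\xi')=M(\xi,\xi')-\phi(\xi)+\beta\phi(\xi').$$

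The function $M$ is convex and $1$-Lipschitz, and $|M(\xi,\xi')|\le\|\xi\|_\infty+\|\xi'\|_\infty+1/2$. Since $\psi(\xi',\cdot)\le\phi(\xi')$, we have $M_0\ge0$. For $\xi,\xi'\in\Delta$,

$$M_0(\xi,\xi')=\tfrac12\sup_{\sigma\in\Delta}\big[\beta|\xi'-T_\beta\sigma|^2-|\xi-\sigma|^2\big].$$

Taking $\sigma=\xi$, and using (4.1), we obtain

$$M_0(\xi,\xi')\ge\tfrac\beta2|\xi'-T_\beta\xi|^2,\qquad M_0(\xi,T_\beta\xi)=0\qquad(\xi,\xi'\in\Delta). \tag{4.2}$$

Let $\mathfrak O$ be the set of pairs $(u,\beta)\in\mathfrak A\times(0,1)$ for which there is $\delta>0$ such that no $(u,\beta,\delta)$-optimal program has a convergent subsequence. By (2.1), $\mathfrak O$ is open.

**Lemma 4.2.** *Let $v$ be convex and $L$-Lipschitz on $X\times X$, with $L\ge1$. Let $\epsilon\in(0,1)$ and $L_1=2L+3$. For every $\beta\in(1-\epsilon/L_1,1)$ there is $u\in\mathfrak A$ with $\rho(u,v)\le6\epsilon$ and $(u,\beta)\in\mathfrak O$.*

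**Proof.** Let $\mu=\inf_{x\in K}v(x,x)$. The function $e\mapsto\inf_{y\in K}v(y+e,y)$ is convex and $L$-Lipschitz on $X$. A subgradient $p$ of it at $0$ satisfies $\|p\|\le L$ and

$$v(x,y)\ge\mu+p(x-y)\qquad(x,y\in K). \tag{4.3}$$

Choose $y_0\in K$ with $v(y_0,y_0)\le\mu+\epsilon$. Put

$$\theta=\frac\epsilon{4L},\qquad \nu=\frac{\epsilon\theta}{5C_0},\qquad K_0=(1-\theta)y_0+\theta E\Delta,\qquad \Psi x=\theta^{-1}\Phi\big(x-(1-\theta)y_0\big).$$

Then $K_0\subset K$, and $\Psi$ maps $K_0$ onto $\Delta$. Define

$$u(x,y)=\max\{v(x,y),\ \mu+3\epsilon+p(x-\beta y)\}+\epsilon\operatorname{dist}(y,K_0)+\nu M(\Psi x,\Psi y).$$

Clearly $u\in\mathfrak A$. We have $(1-\beta)L\le\epsilon$, and $\nu|M(\Psi x,\Psi y)|\le\epsilon$ on $K\times K$. Together with (4.3), this gives $\rho(u,v)\le6\epsilon$.

On $K_0\times K_0$ the first entry of the maximum is at most $\mu+3\epsilon/2$, and the second is at least $\mu+7\epsilon/4$. So there the maximum equals its second entry. Put

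$$W(x)=p(x)+\nu\phi(\Psi x),\qquad \tilde u(x,y)=u(x,y)-\mu-3\epsilon-W(x)+\beta W(y).$$

The function $\tilde u$ is $L_1$-Lipschitz, and

$$\tilde u(x,y)\ge\epsilon\operatorname{dist}(y,K_0)\ \text{ on }K\times K,\qquad \tilde u(x,y)=\nu M_0(\Psi x,\Psi y)\ \text{ on }K_0\times K_0. \tag{4.4}$$

By telescoping, the value function of $\tilde u$ is $\tilde V=V_{u,\beta}-W-(\mu+3\epsilon)/(1-\beta)$. In particular, $u$ and $\tilde u$ have the same $\delta$-optimal programs. The function $\tilde V$ is nonnegative and $L_1$-Lipschitz. By (4.2) and (4.4) it vanishes on $K_0$. Hence

$$\tilde V(y)\le L_1\operatorname{dist}(y,K_0)\le(L_1/\epsilon)\,\tilde u(x,y)\qquad(x,y\in K).$$

Let $\delta\in(0,1)$, and let $\{x_t\}$ be $(u,\beta,\delta)$-optimal. Then

$$(\beta+\epsilon/L_1)\tilde V(x_{t+1})\le\tilde u(x_t,x_{t+1})+\beta\tilde V(x_{t+1})\le\tilde V(x_t)+\delta .$$

Below, $C$ denotes constants that do not depend on $\delta$ or on the program. Since $\beta+\epsilon/L_1>1$, for all large $t$ we have $\tilde V(x_t)\le C\delta$, and therefore $\tilde u(x_t,x_{t+1})\le C\delta$.

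By (4.4), for large $t$ there are $x_t'\in K_0$ with $\|x_t-x_t'\|\le C\delta$. Then $\tilde u(x_t',x_{t+1}')\le C\delta$, and (4.2) gives

$$|\Psi x_{t+1}'-T_\beta\Psi x_t'|\le C\sqrt\delta .$$

Put $\sigma^t=R\Psi x_t$. By (2.2), $R$ is the identity on $\Delta$ and $|\sigma^t-\Psi x_t'|\le C\sqrt\delta$. Thus $|\sigma^{t+1}-T_\beta\sigma^t|\le C\sqrt\delta$ for all large $t$.

If $\delta$ is small enough, Lemma 4.1 shows that $\{\sigma^t\}$ has no convergent subsequence. Since $R\Psi$ is continuous, neither has $\{x_t\}$. □

**Proof of Theorem 1.3.** For $k\ge2$, let $\mathfrak H_k$ be the set of $v\in\mathfrak A$ such that $(v,\beta)\in\mathfrak O$ for some $\beta>1-1/k$. This set is open because $\mathfrak O$ is open, and it is dense by Lemma 4.2. For $v\in\bigcap_k\mathfrak H_k$, the set $B=\{\beta:(v,\beta)\in\mathfrak O\}$ has the required properties. □

## References

[1] F. Albiac, N. J. Kalton: Topics in Banach Space Theory, Springer, New York, 2006.

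[2] Y. Benyamini, Y. Sternfeld: Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983) 439–445.

[3] M. Boldrin, L. Montrucchio: On the indeterminacy of capital accumulation paths, J. Econom. Theory 40 (1986) 26–39.

[4] K. Fan: Fixed-point and minimax theorems in locally convex topological linear spaces, Proc. Nat. Acad. Sci. USA 38 (1952) 121–126.

[5] K. Fan: Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953) 42–47.

[6] G. Grelier, M. Raja: On uniformly convex functions, arXiv:2102.03086.

[7] M. A. Khan, T. Mitra: On the existence of a stationary optimal stock for a multi-sector economy: a primal approach, J. Econom. Theory 40 (1986) 319–328.

[8] V. Klee: Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955) 30–45.

[9] P. K. Lin, Y. Sternfeld: Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985) 633–639.

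[10] T. Mitra, G. Sorger: Rationalizing policy functions by dynamic optimization, Econometrica 67 (1999) 375–392.

[11] J. A. Scheinkman: On optimal steady states of $n$-sector growth models when utility is discounted, J. Econom. Theory 12 (1976) 11–30.

[12] W. R. S. Sutherland: On optimal development in a multi-sectoral economy: the discounted case, Rev. Econom. Stud. 37 (1970) 585–589.

[13] A. J. Zaslavski: Turnpike theorem for convex infinite dimensional discrete-time control systems, J. Convex Anal. 5 (1998) 237–248.

[14] A. J. Zaslavski: Stability of the Turnpike Phenomenon in Discrete-Time Optimal Control Problems, Springer, Cham, 2014.
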